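\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\Rin}{\mathcal{R}_{\sf i}}
\newcommand{\Sin}{S_{\sf i}}
\newcommand{\Std}{S_{\sf td}}
\newcommand{\Jin}{J_{\sf i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}

\title{Full-Duplex Channels With Self-Interference: Adaptation Is Needed in the Gaussian and Poisson Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full-duplex terminal can adapt what it sends to what it has received. On the Gaussian two-way channel this brings no gain, provided that each terminal cancels its own echo exactly. We show that exact cancellation is also necessary. Suppose that the residual echo is memoryless and Gaussian, with variance proportional to the squared transmitted amplitude, and that the inputs have positive average power constraints. Then non-adaptive codes achieve the whole capacity region if and only if neither terminal has a residual echo. This answers a question of Seo, Chaaban, Varshney, and Alouini. We also determine the capacity region of this channel to within two bits per direction. For the continuous-time Poisson two-way channel, we prove that adaptation strictly increases the sum capacity at every positive dark current and for all positive peak and average power constraints. The gains we exhibit are small. They come from using the echo for oblivious transfer, which correlates the inputs without otherwise making them predictable.
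\end{abstract}

\section{Introduction}

A full-duplex radio listens while it transmits, and its main obstacle is its own signal. The echo is far stronger than the signal of the remote terminal, and some of it survives cancellation \cite{Sabharwal}. An optical receiver has a similar problem, since it cannot tell its own photons from those of the other terminal.

The information-theoretic model of such a link is Shannon's \emph{two-way channel} (TWC) \cite{Shannon}. Shannon's inner bound uses independent inputs and is the capacity region of \emph{non-adaptive} codes, whose transmissions depend only on the messages. His outer bound allows dependent inputs. Adaptive codes beat the inner bound on Dueck's channel \cite{Dueck} and on the binary multiplying channel \cite{Sch82,Sch83,Gonzalez}, and tighter outer bounds are given in \cite{ZBS,HW}.

For practical models, the main results point the other way. Han \cite{Han} showed that adaptation is useless on the additive white Gaussian noise TWC. The same holds for injective semi-deterministic (ISD) channels \cite{SCVA} and under broad symmetry conditions \cite{WSAL}, and it holds approximately for nearly symmetric finite channels \cite{WAL}. Seo, Chaaban, Varshney, and Alouini \cite{SCVA} also studied the Poisson TWC. They proved that the gain from adaptation is $O(\lambda_0^{-2})$ as the dark current $\lambda_0$ grows, but did not determine whether there is any gain.

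Han's theorem assumes that the echo can be subtracted exactly. The open problem of \cite{SCVA} concerns the Gaussian TWC in which the echo channel is known only up to a Gaussian error. It asks for the capacity region, or for a decision on whether adaptation is useful. The same echo model was solved for the two-hop relay channel in \cite{Zlatanov}. For two-way links, rate regions and degrees of freedom have been studied with the residual echo treated as noise of a level set by the transmit power \cite{Marasevic,Shende}. To our knowledge, the question about adaptation has remained open.

This paper shows that adaptation is useful in both models. Dependent inputs would carry more information, but dependence built from shared knowledge amounts to time sharing and gains nothing. We need dependent inputs such that neither terminal knows more about the other's input than its own input reveals. This is a task of secure computation, for which oblivious transfer suffices \cite{Kilian}. Cr\'epeau and Kilian \cite{CK} obtained oblivious transfer from a noisy channel, but in their protocol the receiver talks about the noise it saw, which would cost rate here. We use the echo instead: a terminal can deafen itself without the other terminal noticing. All the accompanying discussion is then about the messages, so none of it is wasted.

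The results are as follows.
\begin{itemize}
\item We give two conditions which together imply that adaptation increases a weighted sum rate of a memoryless TWC, provided that both rates are positive at the non-adaptive optimum (Thm.~\ref{thm:general}).
\item For the Gaussian TWC with memoryless residual echo and positive average power constraints, the inner bound is the capacity region if and only if both residual echoes vanish. With any residual echo, adaptation increases every positively weighted sum rate for which non-adaptive codes beat time division (Thm.~\ref{thm:gauss}).
\item An explicit formula gives the capacity region of that channel to within $\log_2(1+2\sqrt2)<2$ bits per direction, uniformly in the powers and echo levels (Thm.~\ref{thm:gap}).
\item For the Poisson TWC with positive dark current and positive peak and average power constraints, adaptation always increases the sum capacity (Thm.~\ref{thm:poisson}). The asymptotic optimality proved in \cite{SCVA} is thus never exact.
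\end{itemize}

\section{System Model and Preliminaries}

\subsection{Channel Model}

Throughout, $\{i,j\}=\{1,2\}$, logarithms are natural, and vector inequalities hold in each coordinate. A memoryless TWC is a kernel from inputs $(X_1,X_2)$ to outputs $(Y_1,Y_2)$ on standard Borel alphabets. Terminal $i$ has a cost function $c_i\ge0$ and an idle input of zero cost. Our arguments use only the marginal kernels of $Y_1$ and $Y_2$, so the two noises may be dependent in any way.

The messages $W_1,W_2$ are independent and uniform. An adaptive encoder computes $X_i(t)$ from $W_i$ and $Y_i(1),\ldots,Y_i(t-1)$, and a non-adaptive encoder uses $W_i$ alone. Terminal $i$ estimates $W_j$ from $W_i$ and its outputs. A pair $(R,P)\in\mathbb R_+^2\times\mathbb R_+^2$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code of length $n$ has rates at least $R_i-\epsilon$, average error probability at most $\epsilon$, and total costs never above $n(P_i+\epsilon)$. The achievable pairs form a closed convex set. Its section at $P$ is the capacity region $\mathcal C(P)$. We assume that $\mathcal C(P)$ is bounded, as it is in both of our models.

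\subsection{Shannon's Inner and Outer Bounds}

For a joint input law $q$, let
\[
r_i(q)=I(X_i;Y_j|X_j),\qquad \bar c_i(q)=\E[c_i(X_i)].
\]
Take all $(R,P)$ with $0\le R\le r(q)$ and $P\ge\bar c(q)$ for some finitely supported \emph{product} law $q$, and form their closed convex hull. Its section at $P$ is Shannon's inner bound $\Rin(P)$, the capacity region of non-adaptive codes \cite{Shannon}. It includes time sharing with power control.

For weights $\mu>0$, let $S(\mu,P)$ and $\Sin(\mu,P)$ be the maxima of $\mu\cdot R$ over $\mathcal C(P)$ and $\Rin(P)$. Both are concave and nondecreasing in $P$. For $\lambda=(\lambda_1,\lambda_2)\ge0$, define
\[
J(q)=\mu\cdot r(q)-\lambda\cdot\bar c(q),
\]
and let $\Jin\ge0$ be the supremum of $J$ over finitely supported product laws. We call $\lambda$ a \emph{multiplier} for $(\mu,P)$ if
\[
\Sin(\mu,P)=\Jin+\lambda\cdot P .
\]
The multipliers are the supergradients of $\Sin(\mu,\cdot)$ at $P$, so one exists whenever $P>0$. Shannon's outer bound gives
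\begin{equation}\label{eq:outer}
S(\mu,P)\le\sup_qJ(q)+\lambda\cdot P,
\end{equation}
where $q$ ranges over all joint laws of finite cost.

Distances between laws are in total variation. We use two standard facts. First, if $X$ takes values in a fixed finite set, then $H(X|V)$ is uniformly continuous in the law of $(X,V)$, with a modulus that does not depend on the alphabet of $V$ \cite{AF}. Second, total variation is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over product laws.

\section{TWCs With a Hidden Switch}

This section gives conditions under which $\Rin$ is not the capacity region. We first show that noiseless discussion about the messages may be treated as free.

\subsection{Protocols With Announcements}

In a \emph{protocol}, the terminals hold independent finite random variables $M_1,M_2$ and take a fixed finite sequence of steps. A step is either an announcement or a channel use.
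\begin{itemize}
\item In an \emph{announcement}, terminal $i$ noiselessly reveals a function of $M_i$ and the earlier announcements. It may not use channel outputs.
\item In a channel use, each terminal sends a finite-valued function of its \emph{view}. The view $V_i$ consists of $M_i$, the announcements so far, and the outputs that terminal $i$ has received so far.
\end{itemize}
Let $V_i(t)$ be the view just before channel use $t$. The \emph{value} of that use is
\[
\sum_{i=1}^2\Big(\mu_iI\big(M_i;Y_j(t)\,\big|\,V_j(t)\big)-\lambda_i\E[c_i(X_i(t))]\Big).
\]
The \emph{surplus} of the protocol is the sum, over its channel uses, of the value minus $\Jin$. If the inputs of a use have a product law $q$ and are independent of all earlier inputs, outputs, and announcements, then its value is $J(q)$.

The next lemma is a form of Schalkwijk's bootstrapping argument \cite{Sch83}. A version for the binary multiplying channel is \cite[Prop.~1]{Gonzalez}.

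\begin{lem}\label{lem:boot}
Let $\mu,P>0$, and suppose that $\Sin(\mu,P)$ is attained at some $R^*>0$. If for every multiplier there is a protocol with positive surplus, then $S(\mu,P)>\Sin(\mu,P)$.
\end{lem}

\begin{IEEEproof}
Suppose that $S(\mu,P)=\Sin(\mu,P)$, and let $\lambda$ be a supergradient of $S(\mu,\cdot)$ at $P$. Since $\Sin\le S$, this $\lambda$ is a multiplier, and
\begin{equation}\label{eq:support}
\mu\cdot R'-\lambda\cdot P'\le\Jin\quad\text{for every achievable }(R',P').
\end{equation}

Take a protocol with positive surplus and $m$ channel uses. By continuity we may give $M_1,M_2$ rational probabilities. Each $M_i$ is then a function of a uniform variable, and replacing it by that variable changes no value. So let $M_i$ be uniform. Put $\rho_i=\sum_tI(M_i;Y_j(t)|V_j(t))$, and let $\gamma_i$ be the expected total cost of terminal $i$. Append two announcements that reveal $M_1$ and $M_2$. The chain rule gives
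\begin{equation}\label{eq:chain}
H(M_i)=\rho_i+\sum_AH(A|V_j),
\end{equation}
where $A$ runs over the announcements of terminal $i$, and $V_j$ is the view just before $A$.

Run $n$ independent copies in lockstep, with message symbols as the $M_i$. By the Slepian--Wolf theorem \cite{SW}, applied to fine quantizations of $V_j$, terminal $j$ can recover the $n$ copies of $A$ from a description of $nH(A|V_j)+o(n)$ nats. Send each description with a non-adaptive code for $(R^*,P)$, and fill the unused room in both directions with new messages. Since $R^*>0$, these codes take $nT+o(n)$ channel uses in all, for some finite $T$. With random codebooks their error probability tends to zero whatever the law of the descriptions, and a good choice of codebooks can be fixed at the end. The costs obey the law of large numbers, and a terminal about to exceed its budget goes idle.

By \eqref{eq:chain}, terminal $i$ delivers $n(\rho_i+TR_i^*)-o(n)$ nats of message. Hence
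\[
R'=\frac{\rho+TR^*}{m+T},\qquad P'=\frac{\gamma+TP}{m+T}
\]
is achievable. But $\mu\cdot R'-\lambda\cdot P'-\Jin$ equals the surplus divided by $m+T$, which contradicts \eqref{eq:support}.
\end{IEEEproof}

\subsection{Conditions for the Suboptimality of $\Rin$}

In a hidden switch, terminal 1 chooses whether to hear a bit, and terminal 2 does not learn the choice.

\begin{defi}[Hidden switch]
An \emph{$\epsilon$-switch} is a protocol together with a bit $C$ determined by $M_1$, a bit $B$ determined by $M_2$, and an event $\mathcal E$ determined by the announcements. Given $\mathcal E$, the bits $C,B$ are independent and uniform, and the final views satisfy the following.
\begin{itemize}
\item[(S1)] Given $C=1$, some function of $V_1$ equals $B$ with probability at least $1-\epsilon$.
\item[(S2)] Given $C=0$, the laws of $V_1$ under $B=0$ and $B=1$ are within $\epsilon$.
\item[(S3)] The laws of $V_2$ under $C=0$ and $C=1$ are within $\epsilon$.
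\end{itemize}
\end{defi}

\begin{thm}\label{thm:general}
Let $\mu,P>0$, and suppose that $\Sin(\mu,P)$ is attained at some $R^*>0$. Then $S(\mu,P)>\Sin(\mu,P)$ if the following hold for every multiplier.
\begin{itemize}
\item[(C1)] Some finitely supported joint law $q$ has $J(q)>\Jin$.
\item[(C2)] For every $\epsilon>0$ there is $p>0$ such that, for every $\eta>0$, some $\epsilon$-switch has $\Prob[\mathcal E]\ge p$ and surplus at least $-\eta$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
By Lem.~\ref{lem:boot}, it suffices to build a protocol with positive surplus. We may take $q$ rational. Choose an integer $d\ge1$ so that all the numbers $d\,q(x_1|x_2)$ are integers. Label the possible values of $x_1$ by strings of $\ell\ge1$ bits, and put $n=d\ell$.

Run $n$ independent $\epsilon$-switches from (C2), arranged in $d$ groups of $\ell$. Independently, terminal 2 draws $X_2$ from its marginal under $q$. It then draws a table $(T_1,\ldots,T_d)$ uniformly among the sequences with empirical law $q(\cdot|X_2)$. It announces the $n$ bits of the table, each added modulo 2 to the bit $B$ of the corresponding switch. Terminal 1 announces whether its bits $C$ equal 1 on exactly one group and 0 elsewhere.

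Let $\mathcal G$ be the event that they do and that all $n$ events $\mathcal E$ occur. It is determined by the announcements, and $\Prob[\mathcal G]\ge(p/2)^n$. One more channel use follows.
\begin{itemize}
\item Outside $\mathcal G$, the terminals send fresh independent inputs of value at least $\Jin-\eta$.
\item On $\mathcal G$, let $K$ be the selected group and let $X_1=T_K$. Terminal 1 sends the estimate $\hat X_1$ of $X_1$ provided by (S1), using a default value if the decoded label is invalid. Terminal 2 sends $X_2$.
\end{itemize}

Condition on $\mathcal G$, and let $V_1,V_2$ be the views before the last use. The index $K$ is uniform and independent of the table and $X_2$. Thus $(X_1,X_2)\sim q$, and $\Prob[\hat X_1\ne X_1]\le n\epsilon$. Below, $o(1)$ tends to zero with $\epsilon$, uniformly over the switches.

Replace terminal 2's views of the selected switches by views drawn under $C=0$. By (S3), this moves the law of $(K,V_2)$ by at most $n\epsilon$, and it makes $K$ independent of $V_2$. Then $X_1$ has law $q(\cdot|X_2)$ given $V_2$. So in the actual protocol,
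\[
H(X_1|V_2)\ge H_q(X_1|X_2)-o(1).
\]

Next, replace terminal 1's views of the unselected switches by views independent of their bits $B$. By (S2), this moves the law of $(X_2,V_1)$ by at most $n\epsilon$. The unselected entries are now hidden by one-time pads, so $X_2-(K,X_1)-V_1$ is a Markov chain. Also, $K$ is independent of $(X_1,X_2)$ because the table is exchangeable. So in the actual protocol,
\[
H(X_2|V_1)\ge H_q(X_2|X_1)-o(1).
\]

Since $X_1$ is a function of $(M_1,M_2)$ and $X_2$ is a function of $M_2$, the last outputs satisfy
\begin{align*}
I(M_1;Y_2|V_2)&\ge H(X_1|V_2)-H(X_1|X_2,Y_2)\ge r_1(q)-o(1),\\
I(M_2;Y_1|V_1)&\ge H(X_2|V_1)-H(X_2|\hat X_1,Y_1)\ge r_2(q)-o(1).
\end{align*}
The expected costs are $\bar c(q)+o(1)$. Fix $\epsilon$ so that the value of the last use, given $\mathcal G$, is at least $(J(q)+\Jin)/2$. This fixes $p$. The total surplus is at least
\[
\tfrac12(p/2)^n\big(J(q)-\Jin\big)-(n+1)\eta,
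\]
which is positive for small $\eta$.
\end{IEEEproof}

\subsection{Marking}

A switch needs structured inputs, whereas (C2) calls for nearly optimal ones. We reconcile the two by selecting the structure after transmission.

Suppose that a terminal has sent a finite-valued input $X\sim F$ and holds a private variable $\xi$ independent of $X$. Let $F_\xi$ be laws with $\theta F_\xi\le F$ for a constant $\theta>0$. The terminal announces a \emph{mark} with probability $\theta F_\xi(X)/F(X)$, using randomness included in $M_i$. A mark then occurs with probability $\theta$ whatever $\xi$ is. Given $\xi$ and a mark, the input has law $F_\xi$.

\section{Gaussian TWC With Residual Self-Interference}

\subsection{Channel Model and Definition}

In the model posed in \cite{SCVA}, terminal $i$ receives $c_{ii}X_i+\tilde Z_iX_i+c_{ij}X_j+Z_i$, where $\tilde Z_i$ is the error in its estimate of the echo channel. We take $\tilde Z_i$ and $Z_i$ to be independent Gaussian variables, drawn afresh at each use, with $c_{ij}\ne0$ and $Z_i$ nondegenerate. Subtracting the known echo and rescaling gives
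\begin{equation}\label{eq:model}
Y_i\sim\Nor\big(X_j,\,v_i(X_i)\big),\qquad v_i(x)=1+\kappa_ix^2,\qquad c_i(x)=x^2 .
\end{equation}
Here $\kappa_i\ge0$ is the residual echo level. Han's channel has $\kappa_1=\kappa_2=0$.

Define the time-division value $\Std(\mu,P)$ like $\Sin(\mu,P)$, but using only laws under which one input is identically zero. It includes power control.

On any set of input laws with bounded second moments, $I(X;X+\sqrt v\,Z)$ with $Z\sim\Nor(0,1)$ is weakly continuous in the law of $X$ \cite{WV}. It is also uniformly Lipschitz in $1/v$, since its derivative is half the minimum mean-square error \cite{GSV}. Hence $r$ is weakly continuous on product laws with bounded second moments. By quantizing toward zero, any product law of finite cost is a weak limit of finitely supported product laws along which $r$ and $\bar c$ converge. So it satisfies $J\le\Jin$, and we call it \emph{optimal} if $J=\Jin$.

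Every multiplier has $\lambda>0$, since the one-way capacities are unbounded in the power.

\subsection{Optimal Non-Adaptive Inputs}

The first lemma uses rare large pulses, as in the theory of capacity per unit cost \cite{Verdu}.

\begin{lem}\label{lem:pulse}
If a product law is optimal and $X_i$ is bounded above, then $\lambda_i\ge\mu_ig_i/2$, where $g_i=\E[1/v_j(X_j)]$.
\end{lem}

\begin{IEEEproof}
Let $X_i\le b$ almost surely, and replace $X_i$ by a point $x>b$ with probability $t$. Let $L_1$ and $L_0$ be the laws of $(X_j,Y_j)$ with and without the replacement. The new $r_j$ is at least $(1-t)r_j$. By the chain rule, the new $r_i$ is at least
\[
(1-t)r_i+tD\big(L_1\,\big\|\,(1-t)L_0+tL_1\big).
\]
As $t\to0$, the lower limit of this divergence is at least $D(L_1\|L_0)$. Given $X_j$, apply the Donsker--Varadhan inequality to the function $(x-b)Y_j/v_j(X_j)$. This yields $D(L_1\|L_0)\ge g_i(x-b)^2/2$. So $J$ increases by at least
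\[
t\big[\mu_ig_i(x-b)^2/2-\lambda_ix^2-\mu\cdot r\big]-o(t).
\]
By optimality the bracket is at most zero. Now let $x\to\infty$.
\end{IEEEproof}

\begin{lem}\label{lem:unbounded}
If $\Sin(\mu,P)>\Std(\mu,P)$, then for every multiplier there is an optimal product law under which both inputs are unbounded above.
\end{lem}

\begin{IEEEproof}
Let $R^*$ attain $\Sin(\mu,P)$. By Carath\'eodory's theorem, there are product laws $q_a^n$ and convex weights $w_a^n$, $1\le a\le5$, with
\[
\liminf_n\sum_aw_a^nr(q_a^n)\ge R^*,\qquad\limsup_n\sum_aw_a^n\bar c(q_a^n)\le P.
\]
In particular, $\sum_aw_a^n(\Jin-J(q_a^n))\to0$. Pass to a subsequence with $w_a^n\to w_a$.

If $w_a=0$, then $w_a^nr(q_a^n)\to0$, because $r_i\le\frac12\log(1+\bar c_i)$. If $w_a>0$, then the costs of $q_a^n$ are bounded, and a further subsequence converges weakly to a product law $q_a$. Since $r$ is continuous and $\bar c$ is lower semicontinuous, $q_a$ is optimal. Moreover, $\sum_aw_ar(q_a)\ge R^*$ and $\sum_aw_a\bar c(q_a)\le P$.

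If each $q_a$ had a constant input, replacing that constant by zero would show that time division achieves $R^*$. So some optimal law has two nonconstant inputs. For this law, replacing $X_i$ by zero does not decrease $r_j$. Optimality therefore gives
\[
\lambda_i\bar c_i\le\mu_ir_i\le\frac{\mu_i}2\,\E\log\Big(1+\frac{\bar c_i}{v_j(X_j)}\Big)<\frac{\mu_ig_i\bar c_i}2 .
\]
By Lem.~\ref{lem:pulse}, $X_i$ is unbounded above.
\end{IEEEproof}

\subsection{Necessity of Adaptation}

\begin{thm}\label{thm:gauss}
Consider the channel \eqref{eq:model} with $P>0$ and $\kappa_1+\kappa_2>0$.
\begin{itemize}
\item[(a)] If $\mu>0$ and $\Sin(\mu,P)>\Std(\mu,P)$, then $S(\mu,P)>\Sin(\mu,P)$.
\item[(b)] Such a weight $\mu$ always exists. One can take $\mu=(1,1)$ if $\kappa_1+\kappa_2+\kappa_1\kappa_2(P_1+P_2)<1$.
\end{itemize}
Together with \cite{Han}, this shows that for every $P>0$,
\[
\mathcal C(P)=\Rin(P)\quad\Longleftrightarrow\quad\kappa_1=\kappa_2=0 .
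\]
\end{thm}

\begin{IEEEproof}
Assume by symmetry that $\kappa_1>0$. For (a), we check the hypotheses of Thm.~\ref{thm:general}. Time division achieves every point of $\Rin(P)$ on an axis, so $R^*>0$. Fix a multiplier, and let $F_1\times F_2$ be the law from Lem.~\ref{lem:unbounded}. Let $q_k=F_1^k\times F_2^k$ be its quantizations toward zero, so that $J(q_k)\to\Jin$.

\emph{Condition (C1).} We make it less likely that both terminals send large symbols at once. Write $v_j=v_j(x_j)$ and
\[
\Psi_k(x_1,x_2)=\sum_{i=1}^2\Big(\mu_iD\big(\Nor(x_i,v_j)\,\big\|\,F_i^k*\Nor(0,v_j)\big)-\lambda_ix_i^2\Big),
\]
so that $J(q_k)=\E_{q_k}\Psi_k$. By convexity, the $i$th divergence is at most $(x_i^2+\E_{F_i}X_i^2)/v_j$.

Since $F_1$ is unbounded and $\kappa_1>0$, there is a bounded open interval $O$ with $F_1(O)>0$ on which $\mu_2/v_1\le\lambda_2/2$. On $O\times\mathbb R$, $\Psi_k$ is at most a constant minus $\lambda_2x_2^2/2$, uniformly in $k$. So for some $b$, we have $\Psi_k\le-1$ on $\mathcal B=O\times(b,\infty)$ for all $k$. Put $\beta_k=q_k(\mathcal B)$. Since $F_2$ is unbounded above, $\liminf_k\beta_k>0$.

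For $0<t<1$, let $\tilde q$ have density $1+t(\beta_k-\mathbf 1_{\mathcal B})$ with respect to $q_k$. The mean of the $i$th divergence under $\tilde q$ exceeds $r_i(\tilde q)$ by a conditional divergence between output laws. By data processing, this excess is at most $D(\tilde q\|q_k)\le t^2\beta_k$. Therefore
\[
J(\tilde q)\ge J(q_k)+t\beta_k\big(J(q_k)+1\big)-(\mu_1+\mu_2)t^2\beta_k .
\]
Fix $t$ with $t(\mu_1+\mu_2)<1$. Since $\Jin\ge0$, the right side exceeds $\Jin$ for large $k$.

\emph{Condition (C2): an ideal switch.} Choose $a_0,a_1$ in the support of $F_1$ with $v_1(a_1)>2v_1(a_0)$. Choose $b_0<b_1$ in the support of $F_2$. Let $\gamma_\xi$ be the error probability of terminal 1 in testing $b_0$ against $b_1$, with equal priors, while it sends $a_\xi$. As $b_1-b_0\to\infty$,
\[
\log\gamma_\xi\sim-\frac{(b_1-b_0)^2}{8v_1(a_\xi)},\qquad\text{so}\qquad\frac{\gamma_0}{\gamma_1^2}\to0 .
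\]

For $0<\delta<1$, make $m=\lceil\delta^{-4}\gamma_1^{-2}\rceil$ channel uses. Terminal 2 draws independent uniform bits $U_1,\ldots,U_m$, sends $b_{U_t}$ at time $t$, and lets $B$ be the parity of the bits. Terminal 1 draws a uniform bit $C$ and sends $a_{\xi_t}$. If $C=1$, every $\xi_t$ is 0. If $C=0$, the $\xi_t$ are independent Bernoulli$(\delta/\sqrt m)$ variables. Thus terminal 1 deafens itself on about $\delta\sqrt m$ uses, few enough to go unnoticed by the square-root law of covert communication \cite{BGT}.

If $C=1$, terminal 1 finds $B$ except with probability
\[
m\gamma_0\le2\delta^{-4}\gamma_0/\gamma_1^2 .
\]
If $C=0$, the distance in (S2) is
\[
\E\big|\E[(-1)^B|V_1]\big|=\prod_{t=1}^m\big(1-2\E[\gamma_{\xi_t}]\big)\le e^{-2\delta\gamma_1\sqrt m}\le e^{-2/\delta}.
\]
For (S3), condition on the bits $U_t$. Each output of terminal 2 has $\chi^2$-divergence at most $\delta^2e^{(a_1-a_0)^2}/m$ between its laws under $C=0$ and $C=1$. The whole view therefore has
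\[
\chi^2\le\exp\big(\delta^2e^{(a_1-a_0)^2}\big)-1 .
\]
Choose $\delta$ small, and then $b_1-b_0$ large. This gives an $(\epsilon/2)$-switch and fixes $m$.

\emph{Condition (C2): nearly optimal inputs.} Take open intervals centered at $a_0,a_1,b_0,b_1$. Make them so short that moving the inputs from the centers to any other points of these intervals changes the law of each output by at most $\epsilon/(4m)$. Let $2\theta>0$ be the least of their masses under $F_1$ and $F_2$, respectively. For large $k$, each has mass at least $\theta$ under the quantized law.

Now make $m$ channel uses with independent inputs from $q_k$. The surplus is $m(J(q_k)-\Jin)$, which tends to zero. Draw $C$, $\xi_t$, and $U_t$ as above, independently of these inputs. After all $m$ uses, terminal 1 marks use $t$ with target law $F_1^k$ conditioned on the interval around $a_{\xi_t}$. Terminal 2 does the same with $F_2^k$ and $b_{U_t}$.

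Let $\mathcal E$ be the event that all $2m$ marks occur. Its probability is $\theta^{2m}$, regardless of $k$ and of the variables $C,\xi_t,U_t$. Given $\mathcal E$ and these variables, each view is within $\epsilon/4$ of the ideal view supplemented by local randomness. So this protocol is an $\epsilon$-switch, and (a) follows.

\emph{Part (b).} Let terminal 1 transmit alone for a fraction $\tau$ of the time, and terminal 2 for the rest. Use Gaussian inputs of powers $Q_1=P_1/\tau$ and $Q_2=P_2/(1-\tau)$. Choose $\tau$ so small that
\begin{equation}\label{eq:tau}
\frac1{1+Q_1}<\E\Big[\frac1{v_2(X_2)}\Big],\qquad X_2\sim\Nor(0,Q_2).
\end{equation}
Define $\mu>0$ by
\[
\frac1{\mu_i}=\frac12\log(1+Q_i)-\frac{Q_i}{2(1+Q_i)} .
\]
With $\lambda_i=\mu_i/(2+2Q_i)$, every law with an idle terminal has $J\le1$, and both Gaussian laws have $J=1$. So this schedule attains $\Std(\mu,P)$.

If it also attained $\Sin(\mu,P)$, both Gaussian laws would be optimal for any multiplier $\lambda'$. Optimality of the power $Q_1$ forces $\lambda_1'=\mu_1/(2+2Q_1)$. By \eqref{eq:tau}, this contradicts Lem.~\ref{lem:pulse} for the law in which terminal 1 is idle. Hence $\Sin(\mu,P)>\Std(\mu,P)$.

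Finally, let $\mu=(1,1)$. Jensen's inequality, applied with Gaussian inputs for the lower bound, gives
\[
\Std\le\frac12\log(1+P_1+P_2),\qquad\Sin\ge\sum_{i=1}^2\frac12\log\Big(1+\frac{P_i}{1+\kappa_jP_j}\Big).
\]
The second bound exceeds the first exactly when $\kappa_1+\kappa_2+\kappa_1\kappa_2(P_1+P_2)<1$.
\end{IEEEproof}

\subsection{Capacity Region to Within Two Bits}

The gain from adaptation is uniformly bounded. For $\mu,\lambda>0$, define
\[
\Gamma_i=\max_{Q\ge0}\Big[\frac{\mu_i}2\log(1+Q)-\lambda_iQ\Big],\qquad
\Phi_i=\mu_i\log\int_{\mathbb R}\frac{(1+\kappa_ix^2)^{-\mu_j/(2\mu_i)}\,e^{-\lambda_ix^2/\mu_i}}{\sqrt{2\pi e}}\,dx,
\]
and let
\[
S^*(\mu,P)=\inf_{\lambda>0}\big[\max\{\Gamma_1,\Gamma_2,\Phi_1+\Phi_2\}+\lambda\cdot P\big].
\]
The three terms correspond to the two one-way modes and one full-duplex mode.

\begin{thm}\label{thm:gap}
Let $\mathsf g=\log(1+2\sqrt2)$. For the channel \eqref{eq:model} with any $\kappa_1,\kappa_2\ge0$ and any $\mu,P>0$,
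\[
S^*(\mu,P)\le\Sin(\mu,P)\le S(\mu,P)\le S^*(\mu,P)+(\mu_1+\mu_2)\,\mathsf g .
\]
In particular, $R\in\mathcal C(P)$ implies $\big((R_1-\mathsf g)^+,(R_2-\mathsf g)^+\big)\in\Rin(P)$.
\end{thm}

\begin{IEEEproof}
One-way Gaussian inputs give $\Jin\ge\Gamma_i$. Let $f_i$ be the probability density proportional to the integrand in $\Phi_i$, and take independent inputs $X_i\sim f_i$. Then
\begin{align*}
r_i&\ge h(X_i)-\tfrac12\E\log\big(2\pi e\,v_j(X_j)\big),\\
\mu_ih(X_i)&=\Phi_i+\tfrac{\mu_i}2\log(2\pi e)+\tfrac{\mu_j}2\E\log v_i(X_i)+\lambda_i\E X_i^2 .
\end{align*}
Summing over $i$ gives $\Jin\ge\Phi_1+\Phi_2$. Taking $\lambda$ to be a multiplier proves $S^*\le\Sin$.

For the upper bound we use the duality method \cite{LM}. Fix $\lambda>0$, and let $Q_i$ attain $\Gamma_i$. Given $x_j$, consider the mixture of $\Nor(0,v_j+Q_i)$, $\Nor(0,2v_j)$, and the density $f_i(y/\sqrt2)/\sqrt2$, with weights proportional to $1,\sqrt2,\sqrt2$. Write the divergence of $\Nor(x_i,v_j)$ from this mixture as $\mathsf g+D_i(x_1,x_2)$. Then $r_i(q)\le\mathsf g+\E_qD_i$ for every joint law $q$.

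Keeping one component of the mixture at a time gives
\begin{align}
\mu_iD_i&\le\Gamma_i+\lambda_ix_i^2&&\text{always},\label{eq:d1}\\
\mu_iD_i&\le0&&\text{if }x_i^2\le v_j,\label{eq:d2}\\
\mu_iD_i&\le\Phi_i+\lambda_ix_i^2+\tfrac{\mu_j}2\log v_i-\tfrac{\mu_i}2\log v_j&&\text{if }x_i^2>v_j.\label{eq:d3}
\end{align}
For \eqref{eq:d1}, data processing reduces the claim to $v_j=1$. The divergence from the first component is then $\frac12\log(1+Q_i)+(x_i^2-Q_i)/(2+2Q_i)$. Also $\mu_i/(2+2Q_i)\le\lambda_i$, with equality if $Q_i>0$. For \eqref{eq:d2}, the divergence from the second component is at most $\log\sqrt2$. For \eqref{eq:d3}, apply Jensen's inequality to $\log(1+\kappa_iY^2/2)$, and use $\E Y^2/2\le x_i^2$ for $Y\sim\Nor(x_i,v_j)$.

If $x_i^2\le v_j$ for some $i$, use \eqref{eq:d2} for that index and \eqref{eq:d1} for the other. Otherwise use \eqref{eq:d3} for both, and the logarithms cancel. In either case,
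\[
\sum_{i=1}^2(\mu_iD_i-\lambda_ix_i^2)\le\max\{\Gamma_1,\Gamma_2,\Phi_1+\Phi_2\}.
\]
Average over $q$ and apply \eqref{eq:outer}. The last claim follows because $\Rin(P)$ is compact, convex, and closed under decreasing the rates.
\end{IEEEproof}

\section{Poisson TWC}

\subsection{Channel Model and Definition}

In the Poisson TWC of \cite{SCVA}, the input intensities have peak constraint $A>0$ and average constraints $\sigma_iA$, and the dark current is $\lambda_0$. Rescale time so that the peak is 1 and the dark current is $s=\lambda_0/A$. We assume $s>0$ and $\sigma_i\in(0,1]$.

We regard a unit time interval as one channel use. The inputs are measurable waveforms $x_i:[0,1]\to[0,1]$, the cost is $\int_0^1x_i$, and $P=(\sigma_1,\sigma_2)$. Each terminal observes a Poisson process of intensity $x_1(t)+x_2(t)+s$. The two processes may share their signal photons, as in \cite{SCVA}, or be conditionally independent. Adaptive codes for this channel are continuous-time codes that adapt only at integer times, and non-adaptive codes are unrestricted. A gain proved here is therefore a gain in continuous time.

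\subsection{Optimal Non-Adaptive Inputs}

Let
\[
\phi(u)=(s+u)\log(s+u),\qquad I_x(p)=p\phi(x+1)+(1-p)\phi(x)-\phi(x+p),\qquad G=I_0-I_1 .
\]
Split the unit interval into $k$ equal slots, and hold the inputs constant on each slot. Draw their values independently across slots from a law $\pi$ on $\{0,1\}^2$. Wyner's calculation \cite{Wyner} shows that, as $k\to\infty$,
\begin{equation}\label{eq:wyner}
r_i\to\sum_{x\in\{0,1\}}\pi(X_j=x)\,I_x\big(\pi(X_i=1|X_j=x)\big).
\end{equation}
For independent Bernoulli$(p_i)$ values, the limit is $I_0(p_i)-p_jG(p_i)$.

These inputs exhaust the inner bound, as for the Poisson multiple-access channel \cite{LS}. Indeed, take any product law, with mean waveforms $p_i(t)$. Bounding mutual information by the divergence from a Poisson process of intensity $p_i(t)+X_j(t)+s$ gives
\[
r_i\le\E\int_0^1\big[\phi(X_i+X_j)-\phi(p_i+X_j)\big]dt\le\E\int_0^1I_{X_j}(p_i)\,dt\le\int_0^1\big[I_0(p_i)-p_jG(p_i)\big]dt .
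\]
The second step uses convexity of $\phi$. The third uses convexity of $x\mapsto I_x(p)$, which holds because $\phi''$ is convex.

From now on $\mu=(1,1)$. Then $\Jin$ is the maximum over $[0,1]^2$ of
\[
\mathcal J(p_1,p_2)=I_0(p_1)+I_0(p_2)-p_2G(p_1)-p_1G(p_2)-\lambda_1p_1-\lambda_2p_2 .
\]
If $\lambda$ is a multiplier, then $\Sin$ is attained by time sharing among finitely many maximizers of $\mathcal J$. In this mixture the mean of $p_i$ equals $\sigma_i$ whenever $\lambda_i>0$.

The functions $I_0,I_1,G$ are strictly concave and vanish at 0 and 1. With the convex function $f(u)=\log(1+1/(s+u))$, their derivatives are
\begin{equation}\label{eq:deriv}
I_x'(p)=\int_0^1\log\frac{s+x+u}{s+x+p}\,du,\qquad G'(p)=f(p)-\int_0^1f(u)\,du .
\end{equation}

\begin{lem}\label{lem:interior}
For every multiplier, $\mathcal J$ has a maximizer in $(0,\frac12)^2$. Moreover, $\Sin$ is attained at some $R^*>0$.
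\end{lem}

\begin{IEEEproof}
We have
\begin{equation}\label{eq:partial}
\partial\mathcal J/\partial p_i=(1-p_j)I_0'(p_i)+p_jI_1'(p_i)-G(p_j)-\lambda_i .
\end{equation}
By \eqref{eq:deriv} and Jensen's inequality, this is negative for $p_i\ge\frac12$. So all maximizers lie in $[0,\frac12)^2$.

Assume by symmetry that $\lambda_1\le\lambda_2$, and suppose that $(0,p)$ is a maximizer with $p>0$. Then $\lambda_2=I_0'(p)$. Using $G(p)\le pG'(0)$ and concavity of the logarithm, we get
\[
\frac{\partial\mathcal J}{\partial p_1}(0,p)\ge\log\Big(1+\frac ps\Big)-2pG'(0)\ge2p\Big[\log\Big(1+\frac1{2s}\Big)-G'(0)\Big].
\]
This is positive, since
\[
G'(0)\le f(0)-f(\tfrac12)=\log\frac{(s+1)(s+\frac12)}{s(s+\frac32)}<\log\Big(1+\frac1{2s}\Big).
\]
So there is no such maximizer.

If $\lambda_2>0$, an optimal mixture has a component with $p_2>0$, and hence with $p_1>0$. If $\lambda_2=0$, then $\lambda_1=0$. In that case the same argument excludes $(p,0)$, and $(0,0)$ is not a maximizer because $I_0$ takes positive values. In both cases the mixture has a component in $(0,\frac12)^2$, and both rates of that component are positive.
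\end{IEEEproof}

\subsection{Poisson TWC Sum Capacity}

\begin{lem}\label{lem:pc1}
Condition (C1) holds for every multiplier.
\end{lem}

\begin{IEEEproof}
Let $(p_1,p_2)\in(0,\frac12)^2$ maximize $\mathcal J$. Give $\pi$ these marginals and a small covariance $t$, of either sign. The costs do not change, and the sum of the limits in \eqref{eq:wyner} has derivative $-G'(p_1)-G'(p_2)$ at $t=0$. It suffices to show that this derivative is nonzero and then take $k$ large.

Suppose that it is zero. Let $p^*$ maximize $G$, and label the terminals so that $p_2\le p^*\le p_1$. Setting \eqref{eq:partial} to zero and using concavity gives
\begin{equation}\label{eq:contra}
0\le\lambda_1=I_1'(p_1)-\big[G(p_2)+(1-p_2)G'(p_2)\big]\le I_1'(p^*)-G(p^*).
\end{equation}
Let $w(u)=-G''(u)=1/\big((s+u)(s+1+u)\big)$, so that $-I_1''(u)=(s+u)w(u)$. Taylor's formula around $p^*$, evaluated at 0 and 1, gives
\[
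G(p^*)=\int_{p^*}^1(1-u)w(u)\,du=\int_0^{p^*}u\,w(u)\,du
\]
and
\[
I_1'(p^*)=\int_{p^*}^1(s+u)(1-u)w(u)\,du-\int_0^{p^*}(s+u)u\,w(u)\,du<(s+1)G(p^*)-sG(p^*).
\]
This contradicts \eqref{eq:contra}.
\end{IEEEproof}

The Gaussian switch used very large amplitudes, which the peak constraint now forbids. The Poisson switch uses the discreteness of photon counts instead. In the limit of short slots, the log-likelihood ratio at terminal 1 lies on a lattice whose spacing depends on that terminal's own input. Its uncertainty is therefore sensitive to input patterns that terminal 2 can hardly detect.

\begin{lem}\label{lem:pc2}
Condition (C2) holds for every multiplier.
\end{lem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{thm}\label{thm:poisson}
For all $A>0$, $\lambda_0>0$, and $\sigma_1,\sigma_2\in(0,1]$, the sum capacity of the Poisson TWC is strictly larger than the largest sum rate of non-adaptive codes.
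\end{thm}

\begin{IEEEproof}
Lems.~\ref{lem:interior}--\ref{lem:pc2} verify the hypotheses of Thm.~\ref{thm:general} with $\mu=(1,1)$.
\end{IEEEproof}

\section{Discussion and Open Problems}

Under average power constraints, the Gaussian family \eqref{eq:model} has exactly one member whose capacity region is achieved without adaptation, namely its ISD member. The Poisson family with positive dark current has none. Both gains are nevertheless limited. They are below two bits per direction in the Gaussian case, by Thm.~\ref{thm:gap}, and of order at most $\lambda_0^{-2}$ at high dark current in the Poisson case, by \cite{SCVA}.

Our protocols use dependent inputs in a very small fraction of the channel uses. They prove strict inequalities and are not meant as practical codes. The true size of the gains, and hence the exact capacity regions, remain open.

Thm.~\ref{thm:gauss} also leaves two cases undecided. It says nothing about weights for which time division is the best non-adaptive strategy. Its proof needs unbounded inputs, so it does not cover peak constraints or finite constellations. Some restriction on the inputs is unavoidable there. With constant-modulus inputs the noise variances are constant, the channel is ISD, and adaptation is useless again.

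\appendix[Proof of Lem.~\ref{lem:pc2}]

Let $(p_1,p_2)\in(0,\frac12)^2$ maximize $\mathcal J$, and let $q_k$ be the corresponding product input with $k$ slots. The switch makes $mN$ channel uses with independent inputs from $q_k$, and all announcements come afterwards. The event $\mathcal E$ is the sure event. We will choose $m$ and $N$ from $\epsilon$ and obtain an $\epsilon$-switch for all large $k$. This suffices, because the surplus $mN(J(q_k)-\Jin)$ then tends to zero.

\emph{Step 1: One channel use.} Terminal 1 holds a private bit $\xi$, and terminal 2 holds a private uniform sign $U$. Both are independent of the inputs.

Terminal 1 marks each slot independently, with $\theta=p_1$ and with the point mass at $\xi$ as the target law. Its input on every marked slot is therefore $\xi$. Fix $0<\beta<p_2$. For each marked slot, terminal 2 announces a sign $\ell$. If its input on that slot was $x$, it draws $\ell$ with probability
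\[
\frac12\Big(1+\ell U\beta\,\frac{x-p_2}{p_2(1-p_2)}\Big).
\]
The signs are uniform whatever $U$ is. Given $U$ and the signs, the inputs of terminal 2 on the marked slots are independent Bernoulli$(p_2+\ell U\beta)$ variables.

Let $L$ be terminal 1's log-likelihood ratio for $U=1$ against $U=-1$. Only marked slots contribute to it. Define
\[
\varphi_\xi^k(\omega)=\E\big[e^{-(1/2+\mathrm i\omega)L}\,\big|\,U=1,\xi\big].
\]
By the Cauchy--Schwarz inequality, $|\varphi_\xi^k|\le1$. Reversing all signs exchanges the two hypotheses, so $\varphi_\xi^k$ is real.

Put $a_\xi=s+\xi+p_2$. A marked slot has one photon with probability $(a_\xi+\ell U\beta)/k+O(k^{-2})$, and more than one with probability $O(k^{-2})$. Averaging over the mark and the sign, and multiplying over the slots, gives
\[
\lim_{k\to\infty}\varphi_\xi^k(\omega)=\varphi_\xi(\omega)\triangleq\exp\Big\{\theta\Big[\sqrt{a_\xi^2-\beta^2}\,\cos\Big(\omega\log\frac{a_\xi+\beta}{a_\xi-\beta}\Big)-a_\xi\Big]\Big\}.
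\]
Take $\omega_0=\pi a_0/\beta$. As $\beta\to0$,
\[
\varphi_0(\omega_0)\to1,\qquad\varphi_1(\omega_0)\to\varphi^*\triangleq\exp\big\{-\theta a_1\big(1-\cos(2\pi a_0/a_1)\big)\big\}.
\]
Since $0<a_0/a_1<1$, we have $\varphi^*<1$. Choose $t\in(0,\frac12)$ so small that
\[
1+t(1-\varphi^*)>\zeta\triangleq\sqrt{1+8t^2e^{1/s}}.
\]
Then fix $\beta$ so small that
\begin{equation}\label{eq:freq}
(1+t)\varphi_0(\omega_0)-t\varphi_1(\omega_0)>\zeta .
\end{equation}

Now condition on all the private variables of terminal 2, and let $Q_\xi$ be the law of the marks and its output. The law of the marks does not depend on $\xi$. Given the marks, the slot counts are independent. Each count is a mixture of two Poisson laws whose means are at least $s/k$ and differ by $1/k$. Any two of these component laws have $1+\chi^2\le e^{1/(ks)}$. Joint convexity and multiplication over the slots give $1+\chi^2(Q_1\|Q_0)\le e^{1/s}$. With $\bar Q=(1-t)Q_0+tQ_1\ge Q_0/2$, and identifying laws with densities, we obtain
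\begin{equation}\label{eq:leak}
\int\frac{\big((1+t)Q_0-tQ_1\big)^2}{\bar Q}=1+4t^2\int\frac{(Q_1-Q_0)^2}{\bar Q}\le\zeta^2 .
\end{equation}

\emph{Step 2: Frames.} A frame consists of an even number $m$ of such uses, with a common sign $U$ and a vector $\boldsymbol\xi\in\{0,1\}^m$. Let $\psi_k(\boldsymbol\xi)$ be the conditional entropy of $U$ given terminal 1's observations, for a fixed $\boldsymbol\xi$. By symmetry,
\[
\psi_k(\boldsymbol\xi)=\E\big[\log(1+e^{-L_1-\cdots-L_m})\,\big|\,U=1,\boldsymbol\xi\big].
\]
For $0<\operatorname{Re}z<1$, we have $\int_0^\infty y^{-z-1}\log(1+y)\,dy=\pi/(z\sin\pi z)$. Mellin inversion on the line $\operatorname{Re}z=\frac12$ gives
\[
\log(1+y)=\int_{\mathbb R}\frac{y^{1/2+\mathrm i\omega}}{(1+2\mathrm i\omega)\cosh\pi\omega}\,d\omega .
\]
Take expectations and real parts. Fubini's theorem applies because $\E[e^{-L/2}|U=1,\xi]\le1$. We get
\[
\psi_k(\boldsymbol\xi)=\int_{\mathbb R}K(\omega)\prod_{u=1}^m\varphi_{\xi_u}^k(\omega)\,d\omega,\qquad K(\omega)=\frac1{(1+4\omega^2)\cosh\pi\omega}>0 .
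\]

On $\{0,1\}^m$, let $\alpha$ be the product law with weights $(1-t,t)$ in each coordinate. Let $\nu$ be the \emph{signed} product measure with weights $(1+t,-t)$. Both have total mass 1. Put
\[
\Delta_k=\sum_{\boldsymbol\xi}\big(\nu(\boldsymbol\xi)-\alpha(\boldsymbol\xi)\big)\psi_k(\boldsymbol\xi).
\]
Since $\psi_k\le\log2$, dominated convergence gives
\[
\lim_{k\to\infty}\Delta_k\ge\int_{\mathbb R}K(\omega)\big[(1+t)\varphi_0(\omega)-t\varphi_1(\omega)\big]^md\omega-\log2 .
\]
The integrand is nonnegative because $m$ is even. By \eqref{eq:freq} and continuity near $\omega_0$, the integral is at least $c\rho^m$ for some $c>0$ and $\rho>\zeta$ that do not depend on $m$. So for any $\delta>0$ we can fix $m$ such that
\begin{equation}\label{eq:gapk}
\Delta_k\ge\zeta^m/\delta^2\quad\text{for all large }k .
\end{equation}

\emph{Step 3: The switch.} Since $\alpha$ has full support, we can fix $N$, independently of $k$, so that
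\[
\alpha'=\alpha+\frac{\delta}{\zeta^m\sqrt N}(\nu-\alpha)
\]
is a probability law. Use $N$ frames with independent signs $U_1,\ldots,U_N$. Terminal 1 draws a uniform bit $C$. It draws the $N$ vectors $\boldsymbol\xi$ independently, from $\alpha$ if $C=1$ and from $\alpha'$ if $C=0$.

Condition on $M_2$. Let $Q_\alpha$ and $Q_\nu$ be the measures that $\alpha$ and $\nu$ induce on terminal 2's observations in one frame. Both are products, so \eqref{eq:leak} gives $\int(Q_\nu-Q_\alpha)^2/Q_\alpha\le\zeta^{2m}$. One frame therefore has $\chi^2$-divergence at most $\delta^2/N$ between $C=0$ and $C=1$. The distance in (S3) is thus at most
\begin{equation}\label{eq:s3}
\tfrac12\sqrt{e^{\delta^2}-1}.
\end{equation}
Further announcements by terminal 2 do not change this bound.

Let $O$ be terminal 1's view at this stage, and let $\imath=-\log\Prob[U^N|O]$. Given $C$, this is a sum of $N$ independent terms. Each has variance at most 2, because $x\log^2x\le4e^{-2}$ on $[0,1]$. Let $h=\E[\imath|C=1]$ and $\tau=\sqrt N/(4\delta)$. By \eqref{eq:gapk}, $\E[\imath|C=0]\ge h+4\tau$. Chebyshev's inequality gives
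\begin{equation}\label{eq:cheb}
\Prob[\imath>h+\tau\,|\,C=1]\le32\delta^2,\qquad\Prob[\imath<h+3\tau\,|\,C=0]\le32\delta^2 .
\end{equation}

Let $b=\lceil(h+2\tau)/\log2\rceil$. Terminal 2 independently draws a uniform bit $B$ and a uniformly random function $\mathsf H:\{\pm1\}^N\to\{0,1\}^{b+1}$. It announces $\mathsf H$, the first $b$ bits of $\mathsf H(U^N)$, and the sum modulo 2 of the last bit and $B$.

Suppose that $C=1$. At most $e^{h+\tau}$ sequences have posterior probability at least $e^{-h-\tau}$. Terminal 1 searches among them for one that matches the $b$ announced bits. It finds $U^N$, and hence $B$, except with probability at most
\begin{equation}\label{eq:s1}
32\delta^2+e^{-\tau}.
\end{equation}

Suppose that $C=0$. We use the leftover hash lemma \cite{ILL,BBCM} in the following form. If $\Prob[\imath<a]\le\delta'$, then the law of $(O,\mathsf H,\mathsf H(U^N))$ is within $\delta'+\frac12\sqrt{2^{b+1}e^{-a}}$ of the law in which the last coordinate is replaced by an independent uniform string. Take $a=h+3\tau$, and use \eqref{eq:cheb} and $2^{b+1}\le4e^{h+2\tau}$. The distance in (S2) is then at most
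\begin{equation}\label{eq:s2}
64\delta^2+2e^{-\tau/2}.
\end{equation}

Since $\tau\ge1/(4\delta)$, the bounds \eqref{eq:s3}, \eqref{eq:s1}, and \eqref{eq:s2} are all below $\epsilon$ when $\delta$ is small. This proves the lemma.

\end{document}
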